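\documentclass[onecolumn,amsmath,amssymb,pre]{revtex4}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\pf}{\noindent\textit{Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Renormalization group theory for the extremes of correlated sums:\\
universality on diamond lattices under a moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the largest of the sums of independent, identically distributed bond variables along the directed paths of a diamond hierarchical lattice, together with its positive-temperature version, the free energy of a directed polymer. For every lattice with $b\ge2$ branches of $s\ge2$ segments, we prove that the renormalization group (RG) transformation has a universal non-Gaussian fixed point with a fluctuation exponent $0<\omega<1/2$. We assume that the upper tail of the parent distribution has a finite moment of order larger than $\alpha_c=\ln(bs)/(\omega\ln s)$, and that the lower tail has one of positive order. The centered free energy of paths of length $L$, divided by a suitable constant times $L^\omega$, then converges to the fixed point if and only if the quenched and annealed free energies differ. At zero temperature this excludes only parents with a percolating atom at the top of their support. No density or convexity is required of the parent, and $\alpha_c$ cannot be lowered. The main tool is a comparison principle between the RG orbit of an arbitrary distribution and the fixed point.
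\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Extreme value statistics (EVS) is useful because its limit laws forget almost everything about the underlying variables. For independent, identically distributed (i.i.d.) variables this was established by Fisher and Tippett \cite{FT} and by Gnedenko \cite{Gn}. Gy\"orgyi, Moloney, Ozog\'any, R\'acz and Droz \cite{G08,G10} recast that theory as a renormalization group (RG) flow, parallel to the RG picture of the central limit theorem \cite{JL}. They singled out the extension of this approach to strongly correlated variables as a major open problem.

A basic source of strong correlations is overlap: the variables are sums of random terms, and different sums share many of them. The ground state of a directed polymer is the extreme of such a family. Its limit law is believed to be universal, but on the square lattice it has been derived only for special, solvable parent distributions \cite{Jo}. Derrida and Griffiths \cite{DG} and Cook and Derrida \cite{CD} posed the problem on diamond hierarchical lattices. There the RG is exact, and one step consists of the central limit transformation followed by the Fisher--Tippett transformation. The expected picture is that one non-Gaussian fixed point attracts all reasonable parents and governs the whole low-temperature phase. Numerical iteration supports this \cite{DG,MG}. The same lattices were used \cite{DLR} to examine reports of non-universality on Euclidean ones \cite{NS}.

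The rigorous results known to us concern other aspects of the model. Lacoin and Moreno \cite{LM} studied the phase diagram for site disorder, and bounded the fluctuations from below when the number of branches is at most the number of segments. Limit laws are known when the disorder is scaled to zero with the system size \cite{ACK,Cl}. Khristoforov, Kleptsyn and Triestino \cite{KKT} proved convergence for a related recursion in which a new random factor enters at each step, so that the fluctuations are as large as the mean. In the polymer problem the fluctuations are a vanishing fraction of the mean, the fixed point is not explicit, and there is no small parameter.

Here we prove the expected picture on every diamond lattice, for all parents that satisfy a moment condition. Convergence holds exactly when the disorder is strong, meaning that the quenched and annealed free energies differ. The parent may be discrete, singular or multimodal, and the order of the moment required of its upper tail is optimal up to the borderline value.

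The proof uses the dispersive order, which compares the distances between quantiles of two distributions. Taking maxima of i.i.d.\ copies preserves this order. Adding an independent variable to both sides preserves it, in general, only if that variable is log-concave \cite{LT}. This seems to confine the method to log-concave parents. Our main observation is that, when two sums are compared term by term, log-concavity on \emph{one side} is enough. An arbitrary orbit can therefore be trapped between two rescaled copies of a log-concave fixed point.

The result is stated and the fixed point is constructed in Sec.~\ref{S:fp}. The comparison principle is derived in Sec.~\ref{S:comp}. In Sec.~\ref{S:parent} we show that the orbit of a general parent approaches the region where the comparison applies, and in Sec.~\ref{S:conv} that it then converges. The exceptional parents are treated in Sec.~\ref{S:limits}, and open questions are collected in Sec.~\ref{S:end}.

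%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Renormalization group transformation and its fixed point}
\label{S:fp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The model and the main result}

Fix integers $b,s\ge2$. Generation $0$ of the lattice is a single bond. Generation $n+1$ consists of $b$ parallel branches, each made of $s$ copies of generation $n$ in series. Thus generation $n$ has $(bs)^n$ bonds, and its set $\cP_n$ of directed paths contains $b^{(s^n-1)/(s-1)}\le b^{s^n}$ paths of length $L=s^n$. Put i.i.d.\ copies of a parent variable $X$ on the bonds, and let $H_\pi$ be their sum along the path $\pi$. We study
\begin{equation}
X_n=\frac1\beta\ln\sum_{\pi\in\cP_n}e^{\beta H_\pi},\qquad 0<\beta\le\infty ,
\end{equation}
where $\beta=\infty$ means $X_n=\max_\pi H_\pi$ and $1/\beta=0$.

The RG transformation acts on distributions, which we identify with variables, as
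\begin{equation}
RX=\max_{1\le i\le b}\,(X_{i1}+\dots+X_{is}),
\end{equation}
with independent copies $X_{ij}$ of $X$. At any temperature, $X_{k+m}$ is obtained by putting copies of $X_k$ on the bonds of generation $m$. In this coupling
\begin{equation}
0\le X_{k+m}-R^mX_k\le s^m\beta^{-1}\ln b .
\label{eq:temp}
\end{equation}
The annealed free energy per unit length is
\begin{equation}
\mu_a=\frac1\beta\Big[\ln\E e^{\beta X}+\frac{\ln b}{s-1}\Big]\quad(\beta<\infty),
\qquad \mu_a=\operatorname{ess\,sup}X\quad(\beta=\infty),
\end{equation}
and it may be infinite. The percolation threshold $p_c$ is the unique fixed point in $(0,1)$ of $x\mapsto1-(1-x^s)^b$. Smaller values flow to $0$ under this map \cite{LM}. We write $W_p(X,Y)$ for the infimum of $\|X-Y\|_p$ over all couplings, and use the same symbol for the distance to a set of distributions.

\begin{theorem}
\label{T}
For all integers $b,s\ge2$ there are a number $\lambda=s^\omega$ with $0<\omega<1/2$, and a non-Gaussian variable $X^*$ with a positive log-concave density and $RX^*=\lambda X^*$ in law, with the following properties. Let $\alpha_c=\ln(bs)/\ln\lambda$ and $0<\beta\le\infty$. Suppose that
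\begin{equation}
\E X_+^{\,p}<\infty\ \text{ for some }p>\alpha_c,\qquad \E X_-^{\,q}<\infty\ \text{ for some }q>0 .
\label{eq:mom}
\end{equation}
\begin{enumerate}
\item[(i)] There is a real $\mu\le\mu_a$ such that $\|X_n-\mu s^n\|_p=O(\lambda^n)$ as $n\to\infty$.
\item[(ii)] There is a constant $A>0$ such that
\begin{equation}
\frac{X_n-\mu s^n}{A\lambda^n}\longrightarrow X^*\quad\text{in law}
\label{eq:main}
\end{equation}
if and only if $\mu<\mu_a$. The convergence then holds in $W_p$.
\item[(iii)] For $\beta=\infty$, one has $\mu<\mu_a$ if and only if $\Prob(X=\operatorname{ess\,sup}X)<p_c$.
\end{enumerate}
Conversely, without assuming \eqref{eq:mom}:
\begin{enumerate}
\item[(iv)] If $(X_n-m_n)/\lambda^n$ is tight for some numbers $m_n$, then $\E X_+^{\,r}<\infty$ for all $0<r<\alpha_c$.
\end{enumerate}
\end{theorem}

In \eqref{eq:main}, only $\mu$ and $A$ depend on the parent and on the temperature. Since $\alpha_c>2$, under \eqref{eq:mom} and $\mu<\mu_a$ we obtain the finite-size forms
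\begin{equation}
\E X_n=\mu L+[A\,\E X^*+o(1)]L^\omega,\qquad
\operatorname{Var}X_n=[A^2\operatorname{Var}X^*+o(1)]L^{2\omega},
\label{eq:var}
\end{equation}
where $\E X^*<0$. It also follows that, up to affine maps, $X^*$ is the only fixed point that has no atoms and satisfies \eqref{eq:mom}. For $b=s=2$, the numerical value $\omega\approx0.299$ \cite{MG} corresponds to $\alpha_c\approx6.7$.

\subsection{Construction of the fixed point}

Let $Q_X(u)=\inf\{x:\Prob(X\le x)\ge u\}$ be the quantile function. If $X$ has a density $f$, we call $I=f\circ Q_X=1/Q_X'$ its \emph{profile}. Log-concave densities, modulo translations, correspond one to one to positive concave profiles on $(0,1)$ \cite{B96}. The transformation $R$ preserves log-concavity, because convolutions, distribution functions and products of log-concave functions are log-concave.

The positive concave functions with $I(1/2)=1$ form a convex set, compact under locally uniform convergence. Applying $R$ and normalizing maps this set into itself. The map is continuous: convergence of profiles gives weak convergence, $R$ is weakly continuous, and convex functions $1/I$ converge when their integrals $Q$ do. The Schauder--Tychonoff theorem yields a log-concave $X^*$ with $RX^*=\lambda X^*+\text{const}$ for some $\lambda>0$. We fix one such solution.

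A log-concave law on the line satisfies a Poincar\'e inequality \cite{B99}, and its products satisfy it with the same constant. As a function of the bond variables, $R^nX^*$ has squared gradient $s^n$. Hence $\lambda^{2n}\le Cs^n$, that is, $\lambda\le\sqrt s$. The strict inequality is shown in Sec.~\ref{S:limits}. Since $\lambda\ne s$, a translation of $X^*$ removes the additive constant, and
\begin{equation}
TX^*=X^*,\qquad\text{where }\ TX=\lambda^{-1}RX .
\end{equation}

For any variable $X$ and $t>0$, bounding a maximum by a sum gives
\begin{equation}
\E e^{tR^nX}\le\big(b^{1/(s-1)}\,\E e^{tX}\big)^{s^n}.
\label{eq:first}
\end{equation}
Let $M(t)=\E e^{tX^*}$. For $X=X^*$ the left side is at least $\exp(t\lambda^n\E X^*)$, so $M(t)\ge b^{-1/(s-1)}$ for all $t>0$. Therefore $\Prob(X^*>0)>0$. For a log-concave law with this property, $M(t)$ tends to infinity at the right end of the open interval on which it is finite. Choose $t>0$ with $1<M(t)<\infty$. If $\lambda\le1$, then $M(t)^s\le\E e^{tRX^*}=M(\lambda t)\le M(t)^\lambda$, which is impossible. Thus $\lambda>1$.

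Each endpoint $x$ of the support satisfies $sx=\lambda x$, so it is $0$ or infinite. Moreover $\lambda\E X^*>s\E X^*$ gives $\E X^*<0$. The support is therefore the whole line. The bound $\E e^{\lambda t|X^*|}\le b(\E e^{t|X^*|})^s$ shows that all exponential moments are finite. The law is not Gaussian, since the two tails of a maximum of $b$ i.i.d.\ Gaussians decay at different rates.

For $1\le j\le s$ let $S_j^*$ be the sum of $j$ copies of $X^*$, with density $f_j$, distribution function $F_j$, quantile function $Q_j$ and profile $I_j$. The fixed point equation reads
\begin{equation}
f_1(x)=\lambda b\,f_s(\lambda x)F_s(\lambda x)^{b-1},\qquad\text{or}\qquad I_1(u^b)=\lambda b\,u^{b-1}I_s(u).
\label{eq:fp}
\end{equation}
We shall use three properties.

(P1) \emph{$|(\ln f_j)'(x)|\to\infty$ as $|x|\to\infty$.} This follows from log-concavity and the finiteness of all exponential moments.

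(P2) \emph{Each $f_j$ is Lipschitz, and $I_j$ is $\frac12$-H\"older on $[0,1]$ with $I_j(0)=I_j(1)=0$.} For $j\ge2$, $f_j$ is the convolution of a bounded function with one of bounded variation, and for $j=1$ we use \eqref{eq:fp}. A Lipschitz density has $I_j(u)^2\le C\min(u,1-u)$, and concavity gives the H\"older bound.

(P3) \emph{Each $I_j$ is strictly concave.} The ratio $I_s(u)/u$ is strictly decreasing, since otherwise $I_s$ would be linear near $0$, contrary to (P1). So $F_s$ is strictly log-concave, and by \eqref{eq:fp} so is $f_1$. The $2\times2$ minors of the kernel $f_1(x-y)$ are then positive. The Cauchy--Binet formula passes this property to convolutions \cite{Ka}. Finally, $I_j'=(\ln f_j)'\circ Q_j$.

By (P2), the increasing maps $\Psi_{j,r}(u)=F_j(Q_j(u)+r)$ of $[0,1]$ satisfy
\begin{equation}
|\Psi_{j,r}(u)-u-rI_j(u)|\le Cr^2 .
\label{eq:taylor}
\end{equation}
In Secs.~\ref{S:comp} and \ref{S:stab}, unspecified constants $C$ depend only on $b$, $s$, $p$ and the fixed point.

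%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Invariant regions in function space}
\label{S:comp}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Write $X\preceq Y$ if $Q_Y-Q_X$ is nondecreasing. This is the dispersive order. For $c>0$ define
\begin{equation}
\cU(c)=\{X:\ X\preceq cX^*\},\qquad \cL(c)=\{X:\ cX^*\preceq X\}.
\end{equation}
These sets consist of the variables $\varphi(X^*)$, where $\varphi$ is nondecreasing with difference quotients at most $c$ and at least $c$, respectively. They are translation invariant and weakly closed, and their elements need not be log-concave. For $r\ge0$, the distribution function $F$ of an element satisfies
\begin{equation}
F(x+r)\ge\Psi_{1,r/c}(F(x))\ \text{ in }\cU(c),\qquad
F(x+r)\le\Psi_{1,r/c}(F(x))\ \text{ in }\cL(c).
\label{eq:shift}
\end{equation}
We show in this section that both sets are invariant under $T$. The statements about sums are in the spirit of Rogozin's bound on the density of a sum \cite{Ro} and of the isoperimetric inequality of Bollob\'as and Leader \cite{BL}, where the reference law is uniform.

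\subsection{An inequality for monotone curves}

Fix $1\le j<s$, and abbreviate $I(u)=I_1(u)$ and $J(v)=I_j(1-v)$. A \emph{monotone curve} is a continuous curve from $(0,0)$ to $(1,1)$ along which $u$ and $v$ do not decrease. We parametrize it by $u+v$, which makes it Lipschitz.

\begin{lemma}
\label{L:curve}
If $\Gamma$ is a monotone curve and $a=\int_\Gamma u\,dv$, then
\begin{equation}
\int_\Gamma\min(I\,dv,J\,du)\le I_{j+1}(a)\le\int_\Gamma\max(I\,dv,J\,du).
\label{eq:curve}
\end{equation}
For $0<a<1$ the second inequality is strict, unless $\Gamma$ is one of the curves $\Gamma_t$ given by $u=F_1(x)$, $v=1-F_j(t-x)$.
\end{lemma}

\pf If $a$ is $0$ or $1$, then $\Gamma$ follows the boundary of the square and the first two members of \eqref{eq:curve} vanish. Otherwise choose $t$ with $F_{j+1}(t)=a$. Then $\int_{\Gamma_t}u\,dv=a$. On $\Gamma_t$, both $I\,dv$ and $J\,du$ equal $f_1(x)f_j(t-x)dx$, whose integral is $I_{j+1}(a)$.

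The parameters at which $\Gamma$ and $\Gamma_t$ differ form a countable union of open intervals. Outside these intervals the two curves have the same derivative almost everywhere. Each interval gives a lobe $\ell$ of area $|\ell|>0$, enclosed by two arcs with common endpoints. Call the lobe positive if $\Gamma$ lies to the right of $\Gamma_t$, and negative otherwise. The two curves have the same $a$, so the positive and the negative lobes have equal total areas.

Let $x_\ell$ and $y_\ell$ be the averages over $\ell$ of the integrable functions $I'(u)$ and $-J'(v)$. By Fubini's theorem, replacing the arc of $\Gamma_t$ by that of $\Gamma$ changes $\int I\,dv$ by $\pm|\ell|x_\ell$ and $\int J\,du$ by $\pm|\ell|y_\ell$, with the sign of the lobe. On each lobe we may use either form, so
\begin{subequations}
\label{eq:lobes}
\begin{align}
\int_\Gamma\max(I\,dv,J\,du)-I_{j+1}(a)&\ge\sum_{\ell\ \rm pos}|\ell|\max(x_\ell,y_\ell)-\sum_{\ell\ \rm neg}|\ell|\min(x_\ell,y_\ell),\\
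\int_\Gamma\min(I\,dv,J\,du)-I_{j+1}(a)&\le\sum_{\ell\ \rm pos}|\ell|\min(x_\ell,y_\ell)-\sum_{\ell\ \rm neg}|\ell|\max(x_\ell,y_\ell).
\end{align}
\end{subequations}
A lobe lies in the rectangle spanned by its endpoints. Thus if $\ell$ precedes $\ell'$, it lies both to the left of and below $\ell'$, and (P3) gives $x_\ell>x_{\ell'}$ and $y_\ell<y_{\ell'}$. Consequently
\begin{equation}
\max(x_\ell,y_\ell)>\min(x_{\ell'},y_{\ell'})
\end{equation}
for any two distinct lobes, in either order. Since the total areas are equal, the first right-hand side in \eqref{eq:lobes} is positive and the second is negative, unless there are no lobes. \epf

\subsection{Comparison at finite resolution}

A lattice parent stays on a lattice forever, so we need a comparison that ignores details below a resolution $h$. Call a variable with distribution function $F$ \emph{$(j,h,\eta)$-steep} or \emph{$(j,h,\eta)$-flat} if, for all $x$,
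\begin{equation}
F(x+h)-F(x)\ge h\,[I_j(F(x))-\eta]\qquad\text{or}\qquad F(x+h)-F(x)\le h\,[I_j(F(x))+\eta],
\end{equation}
respectively. Let $S_j$ denote the sum of $j$ independent copies of $X$. The point of the next lemma is that summation does not enlarge $h$.

\begin{lemma}
\label{L:step}
Let $0<h\le1$ and $0\le\eta\le1$, and put $\eta'=C(\eta+h^{1/3})$ with a suitable constant $C$. If $X$ is $(1,h,\eta)$-steep, then $S_j$ is $(j,h,\eta')$-steep for $j\le s$, and $TX$ is $(1,h/\lambda,\eta')$-steep. The same holds with ``flat'' in place of ``steep''.
\end{lemma}

\pf Suppose that $S_j$ has the property with an error $\eta_j\le C$. Fix $t$, and realize the independent variables $X$ and $Z=t-S_j$ on the unit square as $Q_X(u)$ and $Q_Z(v)$. The set $\{X\le Z\}$ is the region to the left of a monotone curve $\Gamma$, and its area is $a=\Prob(S_{j+1}\le t)$. The adjacent strip $B=\{Z<X\le Z+h\}$ has area $|B|=\Prob(t<S_{j+1}\le t+h)$.

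A horizontal section of $B$ is an interval that starts at a point $(u,v)$ of $\Gamma$. Its length is at least $h[I(u)-\eta]$ in the steep case, and at most $h[I(u)+\eta]$ in the flat case. A vertical section ends on $\Gamma$ and obeys the same bounds with $J(v)$ and $\eta_j$.

Cut $\Gamma$ into $K$ arcs $\Gamma^k$, along each of which $u+v$ grows by $2/K$. Label each arc H or V. Draw the horizontal sections from the H arcs and the vertical sections from the V arcs. In the steep case, shorten them to the lengths $h[I-\eta]_+$ and $h[J-\eta_j]_+$. All drawn sections then have length at most $Ch$, and in the flat case so do all sections of $B$.

Consider a point that is covered twice in the steep case, or a point of $B$ that is not covered in the flat case. Its horizontal and vertical projections on $\Gamma$ are within distance $Ch$ and carry different labels. The point is therefore within $Ch$ of a cut, and all such points have area at most $CKh^2$. With the best choice of labels we get
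\begin{subequations}
\label{eq:strip}
\begin{align}
\frac{|B|}h&\ge\sum_k\max\Big(\int_{\Gamma^k}I\,dv,\int_{\Gamma^k}J\,du\Big)-\eta-\eta_j-CKh&&\text{(steep)},\\
\frac{|B|}h&\le\sum_k\min\Big(\int_{\Gamma^k}I\,dv,\int_{\Gamma^k}J\,du\Big)+\eta+\eta_j+CKh&&\text{(flat)}.
\end{align}
\end{subequations}

Now replace each arc by its chord. This changes $a$ by at most $1/K$. By (P2), the sums in \eqref{eq:strip} differ from the integrals in \eqref{eq:curve} along the resulting polygon by at most $CK^{-1/2}$, and $I_{j+1}(a)$ changes by at most $CK^{-1/2}$. Apply Lemma~\ref{L:curve} to the polygon and take $K=\lceil h^{-2/3}\rceil$. This gives the property for $S_{j+1}$ with $\eta_{j+1}=\eta+\eta_j+Ch^{1/3}$.

For the maximum, let $u$ and $u+\Delta$ be the values of the distribution function of $S_s$ at $x$ and $x+h$. Then $0\le(u+\Delta)^b-u^b-bu^{b-1}\Delta\le b^2\Delta^2$, and $\Delta\le Ch$ in the flat case. The claim for $TX$ follows from \eqref{eq:fp}. \epf

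Next we translate these properties into statements about quantiles.

\begin{lemma}
\label{L:quant}
Let $0<\zeta\le1$ and $0<\delta<1/2$, and suppose that $C(\eta+h)\le\zeta\delta$ with a suitable constant $C$. Let $\delta\le u<v\le1-\delta$. If $X$ is $(j,h,\eta)$-steep or $(j,h,\eta)$-flat, then, respectively,
\begin{subequations}
\begin{align}
Q_X(v)-Q_X(u)&\le(1+\zeta)\,[Q_j(v)-Q_j(u)]+h,\\
Q_X(v)-Q_X(u)&\ge(1+\zeta)^{-1}[Q_j(v)-Q_j(u)]-h .
\end{align}
\end{subequations}
\end{lemma}

\pf For $w\in[\delta,1-\delta]$, concavity gives $I_j(w)\ge\delta I_j(1/2)$. In the steep case, $F(x)\ge w$ and \eqref{eq:taylor} imply
\begin{equation}
F(x+h)\ge\Psi_{j,h}(w)-h(\eta+Ch)\ge\Psi_{j,h/(1+\zeta)}(w).
\end{equation}
Start from $x=Q_X(u)$, $w=u$, and iterate until $w\ge v$. This takes at most $(1+\zeta)[Q_j(v)-Q_j(u)]/h+1$ steps. In the flat case, $F(x)\le w$ likewise implies $F(x+h)\le\Psi_{j,(1+\zeta)h}(w)$. Start from any $x<Q_X(u)$ and $w=u$, and iterate as long as $w<v$. \epf

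By \eqref{eq:taylor} and \eqref{eq:shift}, an element of $\cU(1)$ is $(1,h,Ch)$-steep for every $h$, and an element of $\cL(1)$ is $(1,h,Ch)$-flat. Apply the last two lemmas, and let first $h$ and then $\zeta,\delta$ tend to zero. After rescaling, we obtain the comparison principle.

\begin{proposition}
\label{P:inv}
If $X\in\cU(c)$, then $S_j\preceq cS_j^*$ for $j\le s$, and $TX\in\cU(c)$. If $X\in\cL(c)$, then $cS_j^*\preceq S_j$ for $j\le s$, and $TX\in\cL(c)$.
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Connection to the parent distribution}
\label{S:parent}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Gaps and power-law tails keep a parent out of $\cU(c)$, and atoms keep it out of $\cL(c)$. We now show that, under \eqref{eq:mom} and at strong disorder, the orbit nevertheless approaches regions of both kinds.

\subsection{Stability of the invariant regions}
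\label{S:stab}

\begin{proposition}
\label{P:stab}
Let $p>\alpha_c$. There are $0<\epsilon_0<1$ and $\gamma>0$ with the following property. Suppose that $0<\epsilon\le\epsilon_0$, $\sigma>0$, and for some $k$
\begin{equation}
W_p\big(X_k/\sigma,\ \cU(1)\big)<\epsilon,\qquad \beta^{-1}\ln b\le\epsilon^2\sigma .
\label{eq:hyp}
\end{equation}
Then $W_p\big(X_{k+n}/(\sigma\lambda^n),\ \cU(1+\epsilon^\gamma)\big)\to0$ as $n\to\infty$. The same holds with $\cL(1)$ and $\cL(1-\epsilon^\gamma)$.
\end{proposition}

\pf The condition $p>\alpha_c$ means that $\theta=(bs)^{1/p}/\lambda<1$. We follow the flow through a block of $m$ steps, with
\begin{equation}
m=\Big\lfloor\frac{\ln(1/\epsilon)}{\ln C_1}\Big\rfloor,\qquad
\tau=(bs)^{m/p}\epsilon,\qquad \zeta=\theta^{m/2},\qquad h=\tau/\zeta,\qquad \delta=s^{-mp}.
\end{equation}
The constant $C_1$ is chosen large. Then $\epsilon_0$ is chosen small, so that $m$ is large and $\zeta\le1/16$. Note that $\epsilon\le C_1^{-m}$ and $\lambda^{-m}\tau=\zeta^2\epsilon$.

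Write $Y=X_k/\sigma=Y^\circ+\xi$ with $Y^\circ\in\cU(1)$ and $\|\xi\|_p<\epsilon$. Let $Y'=Y^\circ+\xi\mathbf 1_{\{|\xi|\le\tau\}}$.

\emph{Large errors.} The difference $|R^mY-R^mY'|$ is at most the sum of $(bs)^m$ independent copies of $|\xi|\mathbf 1_{\{|\xi|>\tau\}}$. For independent $Z_i\ge0$, Rosenthal's inequality \cite{Ros} states that $\|\sum Z_i\|_p\le C\sum\E Z_i+C(\sum\E Z_i^p)^{1/p}$. Here both terms are at most $C\tau$. Hence $\|T^mY-T^mY'\|_p\le C\zeta^2\epsilon$.

\emph{Small errors.} The variable $(1-3\zeta)Y'$ is within $\tau$ of an element of $\cU(1-3\zeta)$. By \eqref{eq:shift}, its distribution function obeys
\begin{equation}
F(x+h)\ge\Psi_{1,(h-2\tau)/(1-3\zeta)}(F(x))\ge\Psi_{1,h}(F(x)),
\end{equation}
so it is $(1,h,Ch)$-steep. By Lemma~\ref{L:step}, its image under $T^m$ is $(1,h\lambda^{-m},C^mh^{1/3})$-steep. Since $h\le(C/C_1)^m$, for large $C_1$ all the intermediate errors are below $1$ and Lemma~\ref{L:quant} applies. With $c=1+8\zeta$, the quantile function $\hat Q$ of $T^mY'$ therefore satisfies
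\begin{equation}
\hat Q(v)-\hat Q(u)\le c\,[Q_1(v)-Q_1(u)]+2h\lambda^{-m},\qquad\delta\le u<v\le1-\delta .
\end{equation}
On $[\delta,1-\delta]$ define
\begin{equation}
Q(v)=\inf_{\delta\le u\le v}\big\{\hat Q(u)+c\,[Q_1(v)-Q_1(u)]\big\}.
\label{eq:env}
\end{equation}
This function is nondecreasing, its increments are at most those of $cQ_1$, and it is within $2h\lambda^{-m}$ of $\hat Q$.

Outside this interval we continue $Q$ with the increments of the quantile function of $T^mY^\circ$. That function is uniformly within $(s/\lambda)^m\tau$ of $\hat Q$, and $T^mY^\circ\in\cU(1)$ by Proposition~\ref{P:inv}. Thus $Q$ defines an element of $\cU(c)$, and
\begin{equation}
\|Q-\hat Q\|_p\le2h\lambda^{-m}+2(s/\lambda)^m\tau\,(2\delta)^{1/p}\le C\zeta\epsilon .\end{equation}

For $\cL$, the variable $(1+3\zeta)Y'$ is within $3\tau/2$ of an element of $\cL(1+3\zeta)$, and so it is $(1,h,Ch)$-flat. The argument then goes through with $c=1-8\zeta$ and a supremum in \eqref{eq:env}.

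\emph{Iteration.} By \eqref{eq:temp}, the temperature adds an error of at most $s^m\epsilon^2\le\zeta\epsilon$. Altogether, $X_{k+m}/(\sigma\lambda^m)$ is within $C\zeta\epsilon$ of $\cU(c)$, or of $\cL(c)$. Since $c\lambda^m\ge4$, the hypothesis \eqref{eq:hyp} holds again with $(k,\sigma,\epsilon)$ replaced by $(k+m,\,c\lambda^m\sigma,\,\epsilon/2)$.

We have $\zeta\le C\epsilon^{2\gamma}$ for some $\gamma>0$. The products of the successive factors $c$ therefore stay within $1\pm\epsilon^\gamma$, if $\epsilon_0$ is small. This proves the claim at the ends of the blocks. Inside a block, Proposition~\ref{P:inv} and the triangle inequality bound the distance to the region by $(bs)^m\epsilon+s^m\epsilon^2\le2\sqrt\epsilon$, with the current value of $\epsilon$. This also tends to zero. \epf

\subsection{Upper bound on the fluctuations}

Assume \eqref{eq:mom}. The $p$th moment of the upper tail stays finite at each step. For the lower tail, $\Prob(X_{k+1}<-x)\le[s\,\Prob(X_k<-x/s)]^b$, so its exponent is multiplied by $b$ at each step. Hence $X_k\in L^p$ for all large $k$.

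The constant $0$ belongs to $\cU(1)$, so \eqref{eq:hyp} holds for such a $k$ once $\sigma$ is large. Thus, for a parent-dependent constant $c_+$,
\begin{equation}
W_p\big(X_n/\lambda^n,\ \cU(c_+)\big)\to0 .
\label{eq:upper}
\end{equation}
In particular $\|X_n-\E X_n\|_p=O(\lambda^n)$, and \eqref{eq:temp} gives $\E X_{n+1}-s\E X_n=O(\lambda^n)$. As $\lambda<s$, it follows that $\E X_n=\mu s^n+O(\lambda^n)$ for some $\mu$. Jensen's inequality gives $\mu\le\mu_a$. This proves part (i) of the theorem.

\subsection{Spreading at strong disorder}

To approach a region $\cL(c)$, the distribution must first spread beyond the microscopic scale. Here the condition $\mu<\mu_a$ is needed. We raise single bonds on the optimal path, in the manner of Kesten's ratio argument for self-avoiding walks \cite{Ke}.

\begin{proposition}
\label{P:spread}
If \eqref{eq:mom} holds and $\mu<\mu_a$, then $\sup_x\Prob(x<X_n\le x+y)\to0$ for every $y>0$.
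\end{proposition}

\pf Let $\xi$ be $1/\beta$ times an independent standard Gumbel variable, and put $\tilde X_n=X_n+\xi$. Place copies $Y_e$ of $X_k$ on the bonds $e$ of generation $m$, whose paths have length $N=s^m$. By max-stability of the Gumbel law,
\begin{equation}
\tilde X_{k+m}=\max_{\pi\in\cP_m}(H_\pi+\xi_\pi)\quad\text{in law},
\end{equation}
with independent copies $\xi_\pi$ of $\xi$. Let $\pi^*$ be the maximizer, the first in a fixed order if there are ties. Raising a bond of $\pi^*$ leaves $\pi^*$ unchanged and raises the maximum by the same amount.

Write $G_n(x)=\Prob(X_n>x)$. Let $\rho(y)$ be the largest $r\in[0,1]$ such that
\begin{equation}
G_n(x+y)\ge r\,G_n(x)-o(1),
\end{equation}
where $o(1)$ always means a term that vanishes uniformly in $x$ as $n\to\infty$. Define $\tilde G_n$ and $\tilde\rho$ in the same way from $\tilde X_n$. Both $\rho$ and $\tilde\rho$ are nonincreasing and supermultiplicative. We must show that $\rho\equiv1$.

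\emph{Step 1: $\tilde\rho(d)>e^{-\beta d}$ for some $d>0$.} Since $\mu<\mu_a$, there are $0<t<\beta$ and $\mu'>\mu$ with
\begin{equation}
\frac1t\ln\E e^{tX}+\frac{\ln b}{\beta(s-1)}>\mu' .
\end{equation}
The power mean inequality gives $e^{tX_k}\ge|\cP_k|^{t/\beta-1}\sum_{\pi\in\cP_k}e^{tH_\pi}$. With $x_k=\mu's^k$, it follows that $\E e^{t(X_k-x_k)}\to\infty$. On the other hand $G_k(x_k)\to0$ by part (i). We can therefore fix $k$ and $d>0$ with
\begin{equation}
G_k(x_k)\le(4b)^{-2},\qquad g:=G_k(x_k+d)>2e^{-\beta d}.
\end{equation}
Indeed, if the last inequality failed for all $d$, the exponential moment would be at most $1+2t/(\beta-t)$.

Except with probability $b^N2^N(4b)^{-N}=2^{-N}$, every path has at least $N/2$ bonds with $Y_e\le x_k$. For $e\in\pi$, resampling $Y_e$ shows that
\begin{equation}
g\,\Prob(\pi^*=\pi,\ \tilde X_{k+m}>x,\ Y_e\le x_k)\le\Prob(\pi^*=\pi,\ \tilde X_{k+m}>x+d).
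\end{equation}
Summing over $e$ and $\pi$ gives $\tilde G_{k+m}(x+d)\ge(g/2)[\tilde G_{k+m}(x)-2^{-N}]$. Hence $\tilde\rho(d)\ge g/2$.

\emph{Step 2: $\rho(y)\ge c_0\tilde\rho(y)>0$, with $c_0$ independent of $y$.} Positivity follows from Step 1 and supermultiplicativity. For $\beta=\infty$ there is nothing more to prove. For $\beta<\infty$, Step 1 gives $\tilde\rho(y)\ge c_1e^{-ty}$ for all $y\ge0$, with some $c_1>0$ and $t<\beta$. Since $\Prob(\xi>0)>1/2$, we have $G_n\le2\tilde G_n$. Dominated convergence then yields, for $K>0$,
\begin{equation}
\begin{split}
\tilde G_n(x)=\E\,G_n(x-\xi)&\le G_n(x-K)+2\E[\tilde G_n(x-\xi);\,\xi>K]\\
&\le G_n(x-K)+2c_1^{-1}\E[e^{t\xi};\,\xi>K]\,\tilde G_n(x)+o(1).
\end{split}
\end{equation}
As $\E e^{t\xi}<\infty$, we may fix $K$ so that the coefficient of $\tilde G_n(x)$ on the right is at most $1/2$. Then
\begin{equation}
G_n(x+y)\ge\tfrac12\tilde G_n(x+y+K)-o(1)\ge\tfrac14\tilde\rho(K)\tilde\rho(y)\,G_n(x)-o(1).
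\end{equation}

\emph{Step 3: with $K_0=2\ln(4b)$,}
\begin{equation}
\tilde\rho(y)\ge\rho(y)\Big[1+\frac1{K_0}\ln\frac1{\rho(y)}\Big].
\label{eq:gain}
\end{equation}
Fix $0<r<\rho(y)$. Write $Y_e=\phi_k(U_e)$, where $U_e$ is uniform on $(0,1)$ and $\phi_k(u)=\inf\{x:G_k(x)\le u\}$. By the definition of $\rho$, there are $u_k\to0$ such that $\phi_k(ru)\ge\phi_k(u)+y$ for $u\ge u_k$. Decompose $U_e=r^{\nu_e}V_e$ with integer $\nu_e$ and $r<V_e\le1$. Then $\nu_e$ is independent of $V_e$, and $\Prob(\nu_e=i+1)=r\,\Prob(\nu_e=i)$ for $i\ge0$. Put $\nu_\pi=\sum_{e\in\pi}\nu_e$.

Let $\mathcal E$ be the event that all $U_e\ge u_k$ and that $\sum_{e\in\pi}\ln(1/U_e)\le K_0N$ for every path. Since $\E U_e^{-1/2}=2$, its complement has probability at most $(bs)^mu_k+2^{-N}$. Now
\begin{equation}
\begin{split}
\tilde G_{k+m}(x+y)&\ge\sum_\pi\sum_{e\in\pi}\E\Big[\frac{\nu_e}{\nu_\pi};\ \nu_e\ge1,\ \pi^*=\pi,\ \tilde X_{k+m}>x+y\Big]\\
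&\ge r\,\E\Big[\frac{\nu_{\pi^*}+N}{\nu_{\pi^*}+1};\ \tilde X_{k+m}>x,\ \mathcal E\Big].
\end{split}
\end{equation}
For the second line, we substituted $\nu_e+1$ for $\nu_e$ in each term. This costs a factor $r$ and, on $\mathcal E$, raises the bond by at least $y$. On $\mathcal E$ we also have $\nu_{\pi^*}\le K_0N/\ln(1/r)$. Letting $k\to\infty$, then $m\to\infty$, and finally $r\uparrow\rho(y)$ proves \eqref{eq:gain}.

\emph{Step 4.} Steps 2 and 3 give $\ln(1/\rho(y))\le K_0/c_0$, so $\rho_\infty=\inf_y\rho(y)$ is positive. Let $\tilde\rho_\infty=\inf_y\tilde\rho(y)$. For every $K>0$,
\begin{equation}
G_n(x+y)\ge\tilde\rho_\infty\tilde G_n(x-K)-\Prob(|\xi|>K)-o(1)\ge\tilde\rho_\infty G_n(x)-2\Prob(|\xi|>K)-o(1).
\end{equation}
Hence $\rho_\infty\ge\tilde\rho_\infty$. Letting $y\to\infty$ in \eqref{eq:gain} now forces $\rho_\infty=1$. \epf

\subsection{Lower bound on the fluctuations}

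Assume \eqref{eq:mom} and $\mu<\mu_a$. Take $\epsilon=\epsilon_0$, fix $\sigma>0$ satisfying the second condition in \eqref{eq:hyp}, and put $y=\epsilon\sigma/4$. Choose $\delta$ so that the distance from $X^*$ to the interval $[Q_1(\delta),Q_1(1-\delta)]$ has $L^p$ norm below $\epsilon/2$.

Let $g_k=\sup_x\Prob(x<X_k\le x+y)$, which tends to zero by Proposition~\ref{P:spread}. For large $k$ and $\delta\le u<v\le1-\delta$,
\begin{equation}
Q_{X_k}(v)-Q_{X_k}(u)\ge\frac y{g_k}(v-u)-y\ge\sigma[Q_1(v)-Q_1(u)]-y .
\end{equation}
The construction \eqref{eq:env} with a supremum gives a function on $[\delta,1-\delta]$ that is within $y$ of $Q_{X_k}$, and whose increments are at least those of $\sigma Q_1$. Continue it outside with the increments of $Q_{X_k}+\sigma Q_1$. This shows that $W_p(X_k/\sigma,\cL(1))<\epsilon$. By Proposition~\ref{P:stab}, there is $c_->0$ such that
\begin{equation}
W_p\big(X_n/\lambda^n,\ \cL(c_-)\big)\to0 .
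\label{eq:lower}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence to the fixed point}
\label{S:conv}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We keep the assumptions \eqref{eq:mom} and $\mu<\mu_a$. Subsets of $\cU(c_+)$ with bounded means are relatively compact in $W_p$, by the Arzel\`a--Ascoli theorem and dominated convergence. By \eqref{eq:upper} and part (i), the sequence $(X_n-\mu s^n)/\lambda^n$ is therefore relatively compact. Let $A$ be the smallest constant such that all its limit points lie in $\cU(A)$. By \eqref{eq:lower}, $A\ge c_->0$.

Let $\Omega$ be the set of limit points of $(X_n-\mu s^n)/(A\lambda^n)$. It is compact. Since $T$ is continuous and the error \eqref{eq:temp} is negligible on the scale $\lambda^n$,
\begin{equation}
T\Omega=\Omega,\qquad\Omega\subset\cL(c)\cap\cU(1),\qquad c=c_-/A .
\end{equation}
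Suppose that $\Omega$ contains no translate of $X^*$. We show in the next two subsections that the upper comparison can then be improved, contrary to the choice of $A$.

\subsection{Strict comparison in the bulk}

For $Z\in\Omega$ let $S_j$ be the sum of $j$ copies of $Z$, and $I_j^Z$ its profile. By Proposition~\ref{P:inv}, the distribution function of $S_j$ has the form $F_j\circ\chi_j$, where $\chi_j$ is Lipschitz with $1\le\chi_j'\le1/c$. Equivalently, $I_j\le I_j^Z\le I_j/c$. Statements about derivatives and profiles are meant almost everywhere.

Fix $j<s$ and $0<a<1$, and define $t$ by $\Prob(S_{j+1}\le t)=a$. Consider the monotone curve $\Gamma$ given by $u=F_1(\chi_1(x))$, $v=1-F_j(\chi_j(t-x))$. It has $\int_\Gamma u\,dv=a$. Put
\begin{equation}
w(x)=f_1(\chi_1(x))\,f_j(\chi_j(t-x)),\qquad g_1=\chi_1'(x),\qquad g_2=\chi_j'(t-x).
\end{equation}
Along $\Gamma$ we have $I\,dv=wg_2\,dx$ and $J\,du=wg_1\,dx$. The density of $S_{j+1}$ at $t$ is
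\begin{equation}
I^Z_{j+1}(a)=\int wg_1g_2\,dx=\int_\Gamma\max\big(I_1^Z(u)\,dv,\ I_j^Z(1-v)\,du\big),
\label{eq:dens}
\end{equation}
the two forms in the last integral being equal. Since $g_1,g_2\ge1$, this density is at least
\begin{equation}
\Phi(Z,a)=\int w\,(g_1+g_2-1)\,dx=\int_\Gamma\max(I\,dv,J\,du)+\int w\,[\min(g_1,g_2)-1]\,dx .
\end{equation}

By Lemma~\ref{L:curve}, $\Phi(Z,a)\ge I_{j+1}(a)$. Equality requires that $\chi_1(x)+\chi_j(t-x)$ be constant, so that $g_1=g_2$, and also that $\min(g_1,g_2)=1$. Then $Z$ would be a translate of $X^*$. The inequality is therefore strict.

The function $\Phi$ is continuous on $\Omega\times(0,1)$. Indeed, along a convergent sequence $t$ converges, the maps $\chi_j$ converge locally uniformly, $w$ converges in $L^1$, and $g_1,g_2$ converge weak-$*$ in $L^\infty$. Taking $j=s-1$ and using compactness, for every $\delta>0$ we find $\eta>0$ such that
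\begin{equation}
I_s^Z(a)\ge(1+\eta)I_s(a),\qquad Z\in\Omega,\quad\delta\le a\le1-\delta .
\label{eq:bulk}
\end{equation}

\subsection{From the bulk to the tails}

We first claim that, for all $Z\in\Omega$ and $j<s$,
\begin{equation}
\int_\Gamma\sqrt I\,dv+\int_\Gamma\sqrt J\,du\le\kappa(a)\sqrt{I_{j+1}(a)},
\label{eq:tail}
\end{equation}
where $\kappa(a)\le\bar\kappa=2/\sqrt c$, and $\kappa(a)\to0$ as $a\to0$ or $a\to1$.

The first integral equals $\E\sqrt{\psi(S_j)}$ with $\psi(z)=f_1(\chi_1(t-z))$. By \eqref{eq:dens}, $\E\psi(S_j)\le I_{j+1}(a)/c$, and Jensen's inequality gives the uniform bound. For any $K>0$, the Cauchy--Schwarz inequality gives
\begin{equation}
\E\sqrt{\psi(S_j)}\le\big[\Prob(|S_j|>K)\,\E\psi(S_j)\big]^{1/2}+\sup_{|z|\le K}\sqrt{\psi(z)} .
\end{equation}
As $a\to1$, we have $t\to\infty$ uniformly on $\Omega$. By (P1) and $\chi_1'\ge1$, the ratio $\psi(z)/\psi(z')$ then tends to zero, uniformly for $|z|\le K$ and $K+1\le z'\le K+2$. The probability that $S_j$ lies in the latter interval is bounded below on $\Omega$. Hence $\sup_{|z|\le K}\psi(z)=o(\E\psi(S_j))$, and we may let $K\to\infty$. The case $a\to0$ and the second integral are treated in the same way. This proves \eqref{eq:tail}.

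Let $\kappa_0=1/(2\bar\kappa^{\,s-2}\sqrt{\lambda b})$. Choose $\delta$ so that $\kappa(a)\le\kappa_0$ outside $[\delta,1-\delta]$, and take $\eta$ from \eqref{eq:bulk}. The failure of the improved comparison is measured by the finite numbers
\begin{equation}
\Delta_j=\sup_{Z\in\Omega}\ \operatorname*{ess\,sup}_{0<u<1}\ \frac{\big[(1+\eta)I_j(u)-I_j^Z(u)\big]_+}{\sqrt{I_j(u)}} .
\end{equation}
Equation~\eqref{eq:dens}, Lemma~\ref{L:curve} and \eqref{eq:tail} give
\begin{equation}
I_{j+1}^Z(a)\ge(1+\eta)I_{j+1}(a)-\max(\Delta_1,\Delta_j)\,\kappa(a)\sqrt{I_{j+1}(a)} .
\end{equation}
By induction, $\Delta_j\le\bar\kappa^{\,j-1}\Delta_1$. In the last summation step, \eqref{eq:bulk} removes the interval $[\delta,1-\delta]$ from the supremum, so $\Delta_s\le\kappa_0\bar\kappa^{\,s-2}\Delta_1$.

The profile of $TZ$ at $u^b$ is $\lambda bu^{b-1}I_s^Z(u)$. Comparing with \eqref{eq:fp} and using $T\Omega=\Omega$, we obtain
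\begin{equation}
\Delta_1\le\sqrt{\lambda b}\,\Delta_s\le\Delta_1/2 .
\end{equation}
Thus $\Delta_1=0$, which means that $\Omega\subset\cU(1/(1+\eta))$. This contradicts the choice of $A$.

\subsection{The limit}

We conclude that $\Omega$ contains a translate of $X^*$. Along a subsequence, $X_k/(A\lambda^k)$ therefore approaches $\cL(1)$. Proposition~\ref{P:stab} applies with $\sigma=A\lambda^k$ and arbitrarily small $\epsilon$, and gives $\Omega\subset\cL(1)$.

Since also $\Omega\subset\cU(1)$, every element of $\Omega$ has the form $X^*+z$. But $T(X^*+z)=X^*+(s/\lambda)z$, and $\Omega$ is compact and invariant. Hence $z=0$. This proves \eqref{eq:main}, with convergence in $W_p$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The exponent and the limits of universality}
\label{S:limits}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Example: the Gaussian parent}

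Since $\omega$ is universal, it can be bounded using any convenient parent. Take $X$ standard Gaussian and $\beta=\infty$, so that \eqref{eq:var} holds. Following \cite{BKS}, we use Talagrand's inequality \cite{Ta,Ch}. For a Lipschitz function $f$ of independent standard Gaussians it states that
\begin{equation}
\operatorname{Var}f\le C\sum_e\frac{\|\partial_ef\|_2^2}{1+\ln(\|\partial_ef\|_2/\|\partial_ef\|_1)} .
\end{equation}
Here $\partial_eX_n$ is the indicator that $e$ lies on the optimal path, an event of probability $b^{-n}$ by symmetry. Thus $\operatorname{Var}X_n\le Cs^n/n$, and \eqref{eq:var} excludes $\lambda^2=s$. Hence $\omega<1/2$.

\subsection{Weak disorder and percolating atoms}

If $\mu=\mu_a$, Markov's inequality gives $\Prob(X_n-\mu s^n>x)\le e^{-\beta x}$ for $x>0$. Since $\lambda>1$ and $\Prob(X^*>0)>0$, \eqref{eq:main} cannot hold. This completes part (ii).

For part (iii), an unbounded parent has $\mu<\mu_a=\infty$. So we may assume that $\operatorname{ess\,sup}X=0$. The probability $\Prob(X_n=0)$ evolves under the map $x\mapsto1-(1-x^s)^b$. If it starts at or above $p_c$, it stays there, and part (i) gives $\mu=0$. If it starts below $p_c$, it tends to zero. We can then choose $k$ and $t$ with $b^{1/(s-1)}\E e^{tX_k}<1$, and \eqref{eq:first} with Jensen's inequality gives $\mu<0$.

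\subsection{Heavy tails}

The threshold $\alpha_c$ is the one suggested by a familiar heuristic argument \cite{BBP}. For a tail $x^{-\alpha}$, the largest bond variable is of order $(bs)^{n/\alpha}$, and this exceeds $\lambda^n$ when $\alpha<\alpha_c$.

To prove part (iv), suppose that $(X_n-m_n)/\lambda^n$ is tight. Then $m_{n+1}-sm_n=O(\lambda^n)$ by \eqref{eq:temp}. For small $\epsilon>0$, choose $K$ such that, for all $n$,
\begin{equation}
\Prob(|X_n-m_n|>K\lambda^n)\le\epsilon,\qquad|m_{n+1}-sm_n|\le K\lambda^n .
\end{equation}
Let $x\ge K\lambda^n$. Consider the $bs$ disjoint events that one copy of $X_n-m_n$ exceeds $x$ while all the others lie in $[-K\lambda^n,K\lambda^n]$. They give
\begin{equation}
\Prob(X_{n+1}-m_{n+1}>x-sK\lambda^n)\ge bs(1-\epsilon)^{bs}\,\Prob(X_n-m_n>x).
\end{equation}
Starting at generation $0$ from $x=K'\lambda^n$, with $K'=K+sK/(\lambda-1)$, we can apply this bound $n$ times. The result is
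\begin{equation}
\Prob(X-m_0>K'\lambda^n)\le[bs(1-\epsilon)^{bs}]^{-n}.
\end{equation}
Since $\epsilon$ is arbitrary, all moments of $X_+$ of order below $\alpha_c$ are finite. The proof of Theorem~\ref{T} is complete.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and outlook}
\label{S:end}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have obtained a counterpart of the central limit theorem for the extremes of strongly correlated sums on diamond lattices. Under the moment condition \eqref{eq:mom}, one exponent and one limit law describe every parent at every temperature at which the quenched and annealed free energies differ. The flow is controlled globally, although neither the exponent nor the fixed point is known in closed form.

The borderline tail remains open. The analogy with the central limit theorem suggests that $\E X_+^{\alpha_c}<\infty$ is the exact condition on the upper tail for \eqref{eq:main}. Heavier power tails should lead to a line of Fr\'echet-like fixed points, which we have not constructed.

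Our argument gives no rate of convergence. For i.i.d.\ variables, the shape corrections are eigenfunctions of the linearized RG \cite{G10}. It is natural to ask whether a single eigenfunction of the linearization of $T$ at $X^*$ plays the same role here.

Finally, the proof uses the independence of the sub-blocks at every step, and it does not apply to Euclidean lattices. Whether a one-sided comparison with a solvable, log-concave model can be made there appears to be a much harder question.

\begin{thebibliography}{99}
\bibitem{FT} R. A. Fisher and L. H. C. Tippett, Proc. Cambridge Philos. Soc. \textbf{24}, 180 (1928).
\bibitem{Gn} B. Gnedenko, Ann. Math. \textbf{44}, 423 (1943).
\bibitem{G08} G. Gy\"orgyi, N. R. Moloney, K. Ozog\'any, and Z. R\'acz, Phys. Rev. Lett. \textbf{100}, 210601 (2008).
\bibitem{G10} G. Gy\"orgyi, N. R. Moloney, K. Ozog\'any, Z. R\'acz, and M. Droz, Phys. Rev. E \textbf{81}, 041135 (2010).
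\bibitem{JL} G. Jona-Lasinio, Phys. Rep. \textbf{352}, 439 (2001).
\bibitem{Jo} K. Johansson, Commun. Math. Phys. \textbf{209}, 437 (2000).
\bibitem{DG} B. Derrida and R. B. Griffiths, Europhys. Lett. \textbf{8}, 111 (1989).
\bibitem{CD} J. Cook and B. Derrida, J. Stat. Phys. \textbf{57}, 89 (1989).
\bibitem{MG} C. Monthus and T. Garel, J. Stat. Mech. P01008 (2008); arXiv:0710.2198.
\bibitem{DLR} P. De Los Rios, Phys. Rev. Lett. \textbf{82}, 4236 (1999); arXiv:cond-mat/9903315.
\bibitem{NS} T. J. Newman and M. R. Swift, Phys. Rev. Lett. \textbf{79}, 2261 (1997).
\bibitem{LM} H. Lacoin and G. Moreno, Stoch. Proc. Appl. \textbf{120}, 467 (2010); arXiv:0906.0992.
\bibitem{ACK} T. Alberts, J. Clark, and S. Koci\'c, Stoch. Proc. Appl. \textbf{127}, 3291 (2017); arXiv:1508.04791.
\bibitem{Cl} J. Clark, Commun. Math. Phys. \textbf{386}, 651 (2021); arXiv:1908.06555.
\bibitem{KKT} M. Khristoforov, V. Kleptsyn, and M. Triestino, Commun. Math. Phys. \textbf{345}, 1 (2016); arXiv:1310.6116.
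\bibitem{LT} T. Lewis and J. W. Thompson, J. Appl. Probab. \textbf{18}, 76 (1981).
\bibitem{B96} S. G. Bobkov, Ann. Probab. \textbf{24}, 35 (1996).
\bibitem{B99} S. G. Bobkov, Ann. Probab. \textbf{27}, 1903 (1999).
\bibitem{Ka} S. Karlin, \textit{Total Positivity} (Stanford University Press, 1968).
\bibitem{Ro} B. A. Rogozin, Theory Probab. Appl. \textbf{32}, 48 (1987).
\bibitem{BL} B. Bollob\'as and I. Leader, J. Combin. Theory A \textbf{56}, 47 (1991).
\bibitem{Ros} H. P. Rosenthal, Israel J. Math. \textbf{8}, 273 (1970).
\bibitem{Ke} H. Kesten, J. Math. Phys. \textbf{4}, 960 (1963).
\bibitem{BKS} I. Benjamini, G. Kalai, and O. Schramm, Ann. Probab. \textbf{31}, 1970 (2003).
\bibitem{Ta} M. Talagrand, Ann. Probab. \textbf{22}, 1576 (1994).
\bibitem{Ch} S. Chatterjee, \textit{Superconcentration and Related Topics} (Springer, 2014), Chap.~5.
\bibitem{BBP} G. Biroli, J.-P. Bouchaud, and M. Potters, J. Stat. Mech. P07019 (2007).
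\end{thebibliography}

\end{document}
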